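# A derivative-free inexact restoration filter method for nonlinear programming with Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of the derivative-free filter method of Echebest, Schuverdt and Vignau uses Lipschitz gradients and linear independence of the constraint gradients to obtain one KKT accumulation point. We keep its filter and its restoration requirements, replace its optimization phase, and allow the objective and the equality constraints to be merely locally Lipschitz. As in the original analysis, we assume that the iterates are bounded and that restoration does not fail. Then, with no further constraint qualification, some accumulation point almost surely satisfies Clarke's multiplier rule. If the optional extra steps allowed by the filter are eventually switched off, every accumulation point does. If the data are also subanalytic, the whole sequence converges, with a rate. A deterministic variant, of exponential cost in the dimension, gives the same conclusions for Mordukhovich's multiplier rule. For the randomized method, the optimization phases reach an approximate KKT point with high probability in a number of evaluations that is linear in the dimension and polynomial in the inverse tolerances.

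**Keywords** Derivative-free · Nonsmooth optimization · Filter methods · Inexact restoration methods · Łojasiewicz inequality

**Mathematics Subject Classification** 65K05 · 90C30 · 90C56 · 49J52

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz and only their values can be computed. We write $h(x)=\|c(x)\|$ and $\ell_\lambda=f+\lambda^Tc$. We call $\bar x$ a *KKT point* if

$$c(\bar x)=0\quad\text{and}\quad 0\in\partial\ell_\lambda(\bar x)\ \text{ for some }\lambda\in\mathbb R^m, \tag{2}$$

where $\partial$ is the subdifferential of Clarke or the smaller one of Mordukhovich. For continuously differentiable data, both choices give the classical conditions.

Inexact restoration (IR) methods [28] alternate between improving feasibility and improving the objective. Gonzaga, Karas and Vanti [19] combined them with the filter of Fletcher and Leyffer [17]. For smooth problems with derivatives, all accumulation points are stationary if the filter is slightly enlarged [19] or slanted [22], and a complexity analysis of IR appears in [7]. The methods of [6,16] dispense with the derivatives of $f$ but use those of $c$.

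Echebest, Schuverdt and Vignau [14] use no derivatives at all. They assume Lipschitz gradients, accurate simplex gradients, bounded iterates and successful restoration. They prove that a quasi-stationary accumulation point exists, and that it is a KKT point under the Linear Independence constraint qualification (LICQ) [14, Theorems 1 and 2].

For nonsmooth data, the derivative-free stationarity results of [4,15] concern inequality constraints. So do the first-order complexity bounds of Grimmer and Jia [21], which extend the unconstrained theory of [18,32]. Equalities are less well understood. The direct search method of [3] has a feasibility theory for general constraints, but its stationarity theory is for inequalities. The method of [12] relies on an implicit parametrization of the feasible set. The subgradient methods of [31] treat path-differentiable data, and reach points where a generalized gradient of $f$ lies in the linear span of the generalized gradients of the constraints. At a kink this condition can be vacuous, as can Clarke stationarity of an exact penalty function.

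**Example 1** Let $f(x)=x_3$ and $c(x)=x_3-\min\{x_1,2x_1,x_2\}$. The Clarke subdifferential of $\ell_\lambda$ at the origin is $(1+\lambda)e_3-\lambda\operatorname{conv}\{e_1,2e_1,e_2\}$, so the origin is not a KKT point. However, $e_3=2(e_3-e_1)-(e_3-2e_1)$. Hence the origin satisfies the span condition, and it is Clarke stationary for $f+\rho|c|$ whenever $\rho\ge3$. On every interpolation set $\{0,te_1,te_2,te_3\}$ with $t>0$, the simplex gradients of $f$ and $c$ both equal $e_3$. Started at the origin with these sets, the method of [14] declares convergence there.

The optimization phase of [14] must therefore be changed. We replace the linearized constraints by a tube $\{h\le w\}$, and try to lower $f$ by $w$ inside it. The attempt uses a temporary quadratic penalty whose weight is computed from the effect of the last restoration step on $f$. A failed attempt then yields an approximate KKT point with a uniformly bounded multiplier. Shrinking tubes are familiar from the funnel method of Gould and Toint [20].

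Assuming bounded iterates and successful restoration, we prove the following. For the randomized method, the first three statements hold almost surely.

- There is a KKT accumulation point, without differentiability and without LICQ (Theorem 1). Arbitrary extra steps are allowed if they pass the filter and do not increase $f$.
- If the extra steps are eventually switched off, all accumulation points are KKT points (Theorem 2).
- If, in addition, the data are subanalytic, the sequence has finite length and converges at a Łojasiewicz rate (Theorem 3).
- The evaluation cost of the randomized optimization phases is linear in $n$ and polynomial in the inverse tolerances (Theorem 4).

We are not aware of a published derivative-free method with these guarantees for Lipschitz equality constraints. The conclusion of Theorem 3 goes beyond [14,16,19,22] even for polynomial data.

Section 2 states the hypotheses and the main algorithm, and Section 3 analyzes the internal algorithms. Convergence is proved in Section 4 and evaluations are counted in Section 5. Section 6 contains final remarks.

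**Notation.**

- $\|\cdot\|$ is the Euclidean norm and $B(y,r)$ is the closed ball.
- An *evaluation* is the computation of $f$ and $c$ at one point.

## 2 Derivative-Free Filter Algorithm

**General hypotheses:**

**(H1)** All iterates $x^k$ and $z^k$ belong to a fixed convex compact set $X$.

**(H2)** $f$ and $c$ are locally Lipschitz on $\mathbb R^n$.

We recall some standard properties of the Clarke and Mordukhovich subdifferentials $\partial^C$ and $\partial^M$ of locally Lipschitz functions [8,29]. Both have closed graphs and are bounded by any local Lipschitz constant. Both contain $0$ at local minimizers and satisfy $\partial(\varphi+\psi)\subset\partial\varphi+\partial\psi$. Moreover, $\partial^C\varphi=\operatorname{conv}\partial^M\varphi$, and $\partial^C(a\varphi)=a\,\partial^C\varphi$ for $a\in\mathbb R$. Wherever the gradient exists, it belongs to $\partial^C\varphi$.

Define

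$$\sigma^C_r(\varphi,y)=\operatorname{dist}\Big(0,\operatorname{conv}\bigcup_{x\in B(y,r)}\partial^C\varphi(x)\Big),\qquad \sigma^M_r(\varphi,y)=\operatorname{dist}\Big(0,\bigcup_{x\in B(y,r)}\partial^M\varphi(x)\Big).$$

The first is Goldstein's measure [18], and $\sigma_r^C\le\sigma_r^M$. Statements without a superscript hold for both pairs $(\partial,\sigma)$. The properties above give three facts.

**Fact 1.** If $B(y,r)\subset B(y',r')$, then $\sigma_{r'}(\varphi,y')\le\sigma_r(\varphi,y)$.

**Fact 2.** If all Clarke subgradients of $\psi$ on $B(y,r)$ have norm at most $b$, then $|\sigma_r(\varphi+\psi,y)-\sigma_r(\varphi,y)|\le b$.

**Fact 3.** If $\sigma_r(\varphi,y)=0$ for all $r>0$, then $0\in\partial\varphi(y)$.

**Lemma 1** *If $y_j\to\bar x$, $\lambda_j\to\lambda$, $r_j\to0$ and $\sigma_{r_j}(\ell_{\lambda_j},y_j)\to0$, then $0\in\partial\ell_\lambda(\bar x)$.*

*Proof.* Fix $r>0$. For large $j$, Facts 1 and 2 give $\sigma_r(\ell_\lambda,\bar x)\le\sigma_{r_j}(\ell_{\lambda_j},y_j)+O(\|\lambda_j-\lambda\|)$. Hence $\sigma_r(\ell_\lambda,\bar x)=0$, and Fact 3 applies. □

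A filter $F_k$ is a finite set of pairs $(f_j,h_j)$. Its forbidden region is

$$\mathscr F_k=\{x: f(x)\ge f_j\text{ and }h(x)\ge h_j\text{ for some }(f_j,h_j)\in F_k\}.$$

The optimization phase consists of *trials*. A trial of width $w>0$, with $w\ge h(x^k)$, is a finite procedure specified in Section 3.3. It either *fails*, or *succeeds* by returning a point $y$ with

$$f(y)\le f(x^k)-w,\qquad h(y)\le w. \tag{3}$$

**Algorithm 1.** *Derivative-free filter algorithm for Lipschitz data.*

Given $x^0\in\mathbb R^n$, $\alpha\in(0,1)$ and $\beta>0$, set $q=1-\alpha$, $F_0=\emptyset$, $\zeta=1$ and $k=0$.

*Step 1:* Let $\overline F_k=F_k\cup\{(f(x^k)-\alpha h(x^k),\,qh(x^k))\}$, with forbidden region $\overline{\mathscr F}_k$.

*Step 2:* **Restoration Phase.** If $h(x^k)=0$, take $z^k=x^k$. Otherwise find $z^k\notin\overline{\mathscr F}_k$ with
$$h(z^k)<qh(x^k),\qquad\|z^k-x^k\|\le\beta h(x^k). \tag{4}$$
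If no such point is found, stop: *restoration fails*.

*Step 3:* **Optimization Phase.**

- 3.1 Perform a trial of width $w=\max\{h(x^k),\zeta\}$.
- 3.2 If it succeeds, call its output $y^k$ and go to 3.4.
- 3.3 If it fails, set $\zeta\leftarrow\min\{\zeta,q^2w\}$. If $h(x^k)\le qw$, return to 3.1. Otherwise set $y^k=z^k$.
- 3.4 Choose any $x^{k+1}\notin\overline{\mathscr F}_k$ with $f(x^{k+1})\le f(y^k)$.

*Step 4:* **Filter Update.** If $f(x^{k+1})<f(x^k)$, let $F_{k+1}=F_k$ ($f$-iteration). Otherwise let $F_{k+1}=\overline F_k$ ($h$-iteration). Increase $k$ and go to Step 1.

Steps 1, 2 and 4 are those of [14]. Step 3.4 leaves room for extra steps, such as the trust-region step of [14]. An iteration is *basic* if $x^{k+1}=y^k$. It is *successful* or *unsuccessful* according to its last trial.

The loop in Step 3 can be infinite only if $h(x^k)=0$. In that case we put $x^j=x^k$ for all $j>k$.

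Let $w_{\max}=\max\{1,\max_Xh\}$, which bounds all widths. Let $N=\beta L_0$, where $L_0$ is the Lipschitz constant of $f$ on $X$. By (4),

$$f(z^k)\le f(x^k)+Nh(x^k). \tag{5}$$

**Lemma 2** *Algorithm 1 is well defined: $y^k\notin\overline{\mathscr F}_k$, so the basic choice is always admissible.*

*Proof.* We show at the same time, by induction, that $x^k\notin\mathscr F_k$ and that $\zeta<h_j$ for all $(f_j,h_j)\in F_k$.

Suppose that iteration $k$ is successful. Then $f(y^k)<f(x^k)-\alpha h(x^k)$, so the temporary pair does not forbid $y^k$. Let $(f_j,h_j)\in F_k$. If $f(x^k)<f_j$, then $f(y^k)<f_j$. Otherwise $h(x^k)<h_j$, so $h(y^k)\le\max\{h(x^k),\zeta\}<h_j$. Thus $y^k\notin\overline{\mathscr F}_k$. This is an $f$-iteration, so no pair is added.

Suppose that it is unsuccessful. Then $h(x^k)>qw>0$, and $y^k=z^k\notin\overline{\mathscr F}_k$ by Step 2. If a pair is added, its second entry is $qh(x^k)>q^2w\ge\zeta$.

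In both cases Step 3.4 gives $x^{k+1}\notin\mathscr F_{k+1}$. □

**Lemma 3** *Suppose that all iterations $k\ge k_0$ are basic, and consider their trials.*

*(a) The widths are nonincreasing. After a failed trial of width $w$, the next width is at most $qw$.*

*(b) There is $\gamma>0$ such that, after a failed trial of width $w$, all widths up to the next failure are at least $\gamma w$.*

*(c) If $k_0=0$, every $z$ with $h(z)<qh(x^k)$ lies outside $\overline{\mathscr F}_k$.*

*(d) The increases of $f(x^k)$ over the iterations $k\ge k_0$ add up to at most $Nw_{\max}/\alpha$.*

*Proof.* (a) After a success, the infeasibility of the next iterate and $\zeta$ are both at most $w$. After a failure, $\zeta\le q^2w$, and the iterate used in the next trial has infeasibility at most $qw$.

(b) Let $\gamma$ be the minimum of $q^2$ and the ratio $\zeta/w$ at the first trial considered. If $\zeta\ge\gamma w$ before a trial of width $w$, the same inequality holds after it. By (a), it then holds for the next width too. Finally, $\zeta$ is constant between failures, and every width is at least $\zeta$.

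(c) A pair added at iteration $j$ has $h_j=qh(x^j)>\max\{h(z^j),\zeta\}$. The right-hand side is the next width, so by (a) it bounds $h(x^k)$ for all $k>j$. Thus no pair of $F_k$ forbids $z$, and neither does the temporary pair.

(d) Only unsuccessful iterations can increase $f$. By (5), the increase is at most $N$ times the width of the last failed trial. By (a), these widths sum to at most $w_{\max}/\alpha$. □

Parts (a)–(c) do not use (H1). By (c), if all iterations are basic, the stored pairs never obstruct restoration and the method behaves as a funnel method. The role of the filter is to control the extra steps.

## 3 Internal algorithms

### 3.1 Local search

A *search* receives a locally Lipschitz function $\varphi$, a center $y$, a radius $r>0$ and an accuracy $\varepsilon\in(0,1]$. It evaluates $\varphi$ only in $B(y,r)$ and returns a point $y^+\in B(y,r/2)$.

Let $G$ be a Lipschitz constant of $\varphi$ on $B(y,r)$, and let $\kappa(G)=2(G+2)^2$. We call the search *accurate* if

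$$\varphi(y)-\varphi(y^+)\ge\frac r2\big(\sigma_r(\varphi,y)-\kappa(G)\varepsilon\big). \tag{6}$$

Neither of the two searches below needs to know $G$.

The *grid search* takes a finite subset of the unit ball that comes within distance $\varepsilon$ of every point of that ball. It returns the best point $y+rd/2$ with $d$ in this subset.

**Lemma 4** *The grid search satisfies (6) with $\sigma=\sigma^M$.*

*Proof.* Let $0<b<\sigma^M_r(\varphi,y)$, and let $x$ minimize $\varphi+b\|\cdot-y\|$ over $B(y,r/2)$. If $x$ were interior, the sum rule would give an element of $\partial^M\varphi(x)$ of norm at most $b$, which is impossible. Hence $\varphi(x)\le\varphi(y)-br/2$.

It follows that $\min_{B(y,r/2)}\varphi\le\varphi(y)-r\sigma_r^M(\varphi,y)/2$. This also holds when $\sigma_r^M(\varphi,y)=0$. The grid attains the minimum to within $G\varepsilon r/2$. □

The *random search* adapts the online learning technique of Cutkosky, Mehta and Orabona [9] to a fixed center. We use its zeroth-order form, due to Kornowski and Shamir [26], with the two-point estimator analyzed in [30].

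**Algorithm 2.** *One round of random search.*

Set $s=\varepsilon r/2$, $T=\lceil n/\varepsilon^2\rceil$ and $d_1=0$. For $t=1,\dots,T$:

- Draw $\chi_t$ uniformly in $[0,1]$ and $u_t$ uniformly on the unit sphere, independently of each other and of the past.
- Set $\xi_t=y+\chi_trd_t/2$ and $g_t=\frac n{2s}\big(\varphi(\xi_t+su_t)-\varphi(\xi_t-su_t)\big)u_t$.
- Let $d_{t+1}$ be the projection of $d_t-\frac\varepsilon ng_t$ onto the unit ball.

Return the best of the points $y+rd_t/2$, $1\le t\le T$.

**Lemma 5** *A round uses at most $3\lceil n/\varepsilon^2\rceil$ evaluations. With probability at least $1/2$, it satisfies (6) with $\sigma=\sigma^C$.*

*Proof.* Write $\sigma=\sigma_r^C(\varphi,y)$ and $\Gamma=\varphi(y)-\varphi(y^+)$. Since $d_1=0$, we have $\Gamma\ge0$, so we may assume $\sigma>0$. Let $e$ be the direction of the shortest vector in the convex set defining $\sigma$. Then $\nabla\varphi(x)^Te\ge\sigma$ almost everywhere in $B(y,r)$.

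Let $\varphi_s(x)$ be the average of $\varphi$ over $B(x,s)$. This function is continuously differentiable, and its gradient is the average of $\nabla\varphi$ over that ball. By the divergence theorem, the gradient also equals $\frac ns\mathbb E[\varphi(x+su)u]$, with $u$ uniform on the sphere. On $B(y,r/2)$ we have $|\varphi_s-\varphi|\le Gs$ and $\nabla\varphi_s^Te\ge\sigma$.

The expectation of $g_t$ given the past is $\bar g_t=\int_0^1\nabla\varphi_s(y+\chi rd_t/2)\,d\chi$. Hence $\bar g_t^Te\ge\sigma$, and

$$\bar g_t^Td_t=\frac2r\big(\varphi_s(y+rd_t/2)-\varphi_s(y)\big)\ge-\frac{2\Gamma}r-2G\varepsilon. \tag{7}$$

The function $\omega(u)=(\varphi(\xi_t+su)-\varphi(\xi_t-su))/(2s)$ is odd and $G$-Lipschitz. For $n\ge2$, the Poincaré inequality on the sphere gives $\mathbb E\,\omega^2\le G^2/(n-1)$. For $n=1$ we have $|\omega|\le G$. In both cases, given the past, $\mathbb E\|g_t\|^2\le2nG^2$.

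Projection onto the unit ball is nonexpansive, so

$$\|d_{t+1}+e\|^2\le\|d_t+e\|^2-\frac{2\varepsilon}ng_t^T(d_t+e)+\frac{\varepsilon^2}{n^2}\|g_t\|^2.$$

Put $Z=\frac1T\sum_t(\bar g_t-g_t)^T(d_t+e)$. Summing over $t$, and using (7) and $\bar g_t^Te\ge\sigma$, we obtain

$$\sigma-\frac{2\Gamma}r-2G\varepsilon\le W:=\frac\varepsilon2+\frac\varepsilon{2nT}\sum_t\|g_t\|^2+|Z|.$$

The terms of $Z$ are martingale differences, so $\mathbb EZ^2\le8nG^2/T\le8G^2\varepsilon^2$. Therefore $\mathbb EW\le(\frac12+G^2+3G)\varepsilon$. By Markov's inequality, $W\le(1+2G^2+6G)\varepsilon$ with probability at least $1/2$. This gives (6), because $1+8G+2G^2\le\kappa(G)$. □

### 3.2 Restoration phase

The theorems below allow any procedure in Step 2. Condition (4) is a form of error bound along the iterates. In particular, if $\operatorname{dist}(x^k,c^{-1}(0))\le\beta h(x^k)$, a nearest feasible point is admissible, because all $h_j$ are positive.

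The next proposition gives an implementable procedure under a regularity condition. It is not used in the proofs of the theorems.

Fix $\varepsilon_R\in(0,1)$ and start at $y=x^k$, with $h(x^k)>0$. While $h(y)\ge qh(x^k)$, run Algorithm 2 with $\varphi=h$, $r=\varepsilon_Rh(y)$ and $\varepsilon=\varepsilon_R$, and replace $y$ by $y^+$ if $h(y^+)\le h(y)-\varepsilon_Rr$. Return the final $y$ as $z^k$.

**Proposition 1** *Assume (H2), and let $X_0=\{x:h(x)\le\max\{1,h(x^0)\}\}$ be compact. Suppose that $0\notin\partial^C(v^Tc)(x)$ whenever $x\in X_0$, $\|v\|=1$ and $c(x)=h(x)v$. Let $\varepsilon_R$ be small enough, let $\beta\ge1/\varepsilon_R$, and let all iterations be basic. Then (H1) holds and, almost surely, the procedure completes every restoration phase. Its expected cost is $O(n\varepsilon_R^{-4})$ evaluations per phase.*

*Proof.* By Lemma 3(a), all $x^k$ and $z^k$ lie in $X_0$, so (H1) holds with $X=\operatorname{conv}X_0$. The pairs $(x,v)$ in the statement form a compact set. By Lemma 1 with $f=0$, there is $\rho>0$ such that $\sigma^C_\rho(v^Tc,x)\ge\rho$ for all of them.

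Let $L'$ be a Lipschitz constant of $c$ on a neighborhood of $X+B(0,\rho)$. Take $\varepsilon_R$ so small that $L'\varepsilon_R<1$ and all radii $r$ are at most $\rho$. Put $v=c(y)/h(y)$. On $B(y,r)$ we have $c\ne0$ and $\|c/h-v\|\le2L'\varepsilon_R$. The subgradients of $h-v^Tc$ there have norm at most $2L'^2\varepsilon_R$. By Facts 1 and 2,

$$\sigma_r^C(h,y)\ge\rho-2L'^2\varepsilon_R\ge(2+\kappa(L'))\varepsilon_R$$

for small $\varepsilon_R$. By Lemma 5, each round is accepted with probability at least $1/2$.

An accepted round multiplies $h$ by at most $1-\varepsilon_R^2$, so $O(\varepsilon_R^{-2})$ accepted rounds suffice. The length of an accepted step is at most the decrease of $h$ divided by $2\varepsilon_R$. This proves (4), and Lemma 3(c) gives $z^k\notin\overline{\mathscr F}_k$. □

### 3.3 Optimization phase

To each width $w$ we attach two numbers with

$$\min\{1,w\}\le\varepsilon_w\le1,\qquad0<\nu_w\le\varepsilon_w. \tag{8}$$

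**Algorithm 3.** *Trial of width $w$.*

*Step 1:* Set $\tau=f(x^k)-w$ and $D=f(z^k)-\tau$. If $D\le0$, return $z^k$ with success. Otherwise set
$$\mu=\frac{4D}{\alpha w^2},\qquad\Phi=f+\mu h^2,\qquad r=\nu_ww,\qquad y=z^k.$$

*Step 2:* Compute $y^+$ by a search for $\Phi$ with center $y$, radius $r$ and accuracy $\varepsilon_w$.

*Step 3:* If $\Phi(y^+)>\Phi(y)-\varepsilon_wr$ or $h(y^+)>w$, the trial fails. Return $y$ and $\lambda(y):=2\mu c(y)$.

*Step 4:* If $f(y^+)\le\tau$, return $y^+$ with success. Otherwise set $y\leftarrow y^+$ and go to Step 2.

A successful trial satisfies (3). Define

$$K=\frac{5(N+1)}\alpha,\qquad\Lambda=\frac{8(N+1)}\alpha,\qquad K_1=\beta+K+1.$$

**Lemma 6** *Every center $y$ of a trial satisfies*

$$\tau<f(y)\le\Phi(y)\le\tau+Kw,\qquad h(y)\le(1-\alpha/2)w,\qquad\|\lambda(y)\|\le2\mu w\le\Lambda. \tag{9}$$

*The trial performs at most $1+K/(\varepsilon_w\nu_w)$ searches. The point $z^k$, the returned point and all balls $B(y,r)$ lie in $B(x^k,K_1w/\varepsilon_w)$.*

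*Proof.* By (5), $D\le(N+1)w$, and so $2\mu w\le\Lambda$. Every center has $f(y)>\tau$ and $\Phi(y)\le\Phi(z^k)$. Since $h(z^k)\le qw$,

$$\Phi(z^k)-\tau\le D+\mu q^2w^2\le5D/\alpha\le Kw.$$

It also follows that $\mu h(y)^2\le D+\mu q^2w^2$. Hence $h(y)^2\le(\alpha/4+q^2)w^2\le(1-\alpha/2)^2w^2$, which proves (9).

Each change of center lowers $\Phi$ by at least $\varepsilon_wr$. There are therefore fewer than $Kw/(\varepsilon_wr)$ changes, and each has length at most $r/2$. The last claim follows from $\|z^k-x^k\|\le\beta w$ and $r\le w$. □

By (8), $w/\varepsilon_w\le w_{\max}$. All trials thus take place in the compact convex set $X+B(0,K_1w_{\max})$. Let $L$ be a Lipschitz constant of $f$ and $c$ on a neighborhood of this set.

On each ball $B(y,r)$ we have $h\le(1+L)w$. So $\Phi$ is Lipschitz there with constant $G=L+\Lambda L(1+L)$, which does not depend on $w$. From now on, accuracy refers to this $G$.

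**Lemma 7** *There is a constant $K_2$, depending only on $\alpha$, $N$ and $L$, with the following properties. Every accurate search in a trial satisfies*

$$\Phi(y)-\Phi(y^+)\ge\frac r2\big(\sigma_r(\ell_{\lambda(y)},y)-K_2\varepsilon_w\big). \tag{10}$$

*If the trial fails and its last search is accurate, its output $(y,\lambda)$ satisfies*

$$h(y)\le w,\qquad\|\lambda\|\le\Lambda,\qquad\sigma_r(\ell_\lambda,y)\le K_2\varepsilon_w. \tag{11}$$

*Proof.* We have

$$\Phi(x)-\ell_{\lambda(y)}(x)=\mu\|c(x)-c(y)\|^2-\mu h(y)^2.$$

On $B(y,r)$, the subgradients of this function have norm at most $2\mu L^2r\le\Lambda L^2\varepsilon_w$. By (6) and Fact 2, inequality (10) holds with the constant $\kappa(G)+\Lambda L^2$.

If the trial fails for lack of decrease, this gives $\sigma_r(\ell_\lambda,y)\le(2+\kappa(G)+\Lambda L^2)\varepsilon_w$.

If it fails because $h(y^+)>w$, then (9) gives $\alpha w/2<Lr/2\le L\varepsilon_ww/2$. Hence

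$$\sigma_r(\ell_\lambda,y)\le L(1+\Lambda)\le L^2(1+\Lambda)\varepsilon_w/\alpha.$$

Take $K_2$ to be the largest of these constants. □

We consider two versions of the method.

- The *deterministic version* uses grid searches. For it, $(\partial,\sigma)=(\partial^M,\sigma^M)$.
- The *randomized version* has a parameter $p\in(0,1)$. Its $i$-th search, counted over all trials of the run, returns the best output of $\lceil\log_2(2i^2/p)\rceil$ independent rounds of Algorithm 2. For it, $(\partial,\sigma)=(\partial^C,\sigma^C)$. The choices in Steps 2 and 3.4 of Algorithm 1 must not depend on future random draws.

By Lemma 5, the $i$-th random search is inaccurate with probability at most $p/(2i^2)$. So all searches are accurate with probability at least $1-p$. By the Borel–Cantelli lemma, the following condition holds almost surely. For the deterministic version it always holds, by Lemma 4.

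**(C) Search condition:** All but finitely many searches in the trials are accurate.

## 4 Convergence Results

We assume (H1) and (H2) throughout. The first lemma holds for every choice (8), whether or not the searches are accurate.

**Lemma 8** *Let $\eta\in(0,1]$ and $l=1+\log(1/\eta)$. Count the trials preceding the first failed trial of width at most $\eta$, or all trials if there is no such failure. Their number is $O(l^2/\eta)$, and it is $O(1/\eta)$ if all iterations are basic. The constants depend only on $\alpha$, $N$, $w_{\max}$ and $R=\max_Xf-\min_Xf$.*

*Proof.* During these trials $\zeta\ge q^2\eta$. A return from 3.3 to 3.1 has $w=\zeta>\eta$ and multiplies $\zeta$ by $q^2$, so there are $O(l)$ returns. Every other trial ends an iteration. A successful iteration lowers $f$ by at least $q^2\eta$, and an unsuccessful one has $h(x^k)>q\eta$.

If all iterations are basic, Lemma 3(a) allows $O(l)$ failures and Lemma 3(d) allows $O(1/\eta)$ successes. This proves the second bound.

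In general, cover $(q\eta,w_{\max}]$ by $O(l)$ intervals $(q^{i+1}w_{\max},q^iw_{\max}]$. Let $j<k$ be $h$-iterations with $h(x^j)$ and $h(x^k)$ in the same interval. Then $h(x^k)>qh(x^j)$. The pair added at iteration $j$ does not forbid $x^k$, so

$$f(x^k)<f(x^j)-\alpha h(x^j).$$

Thus the values $h(x^j)$ of the $h$-iterations in one interval sum to at most $R/\alpha+w_{\max}$.

Only $h$-iterations increase $f$. They are unsuccessful, so by (5) each increases $f$ by at most $Nh(x^j)$. The total increase is therefore $O(l)$, and so is the total decrease. Consequently, only $O(l/\eta)$ iterations lower $f$ by at least $\alpha q^2\eta$.

Each remaining iteration is unsuccessful, so $h(x^k)>q\eta$ and $f(x^{k+1})>f(x^k)-\alpha h(x^k)$. Since $x^{k+1}\notin\overline{\mathscr F}_k$, we get $h(x^{k+1})<qh(x^k)$. At most $O(l)$ such iterations can be consecutive, and the first bound follows. □

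### 4.1 Convergence to Karush-Kuhn-Tucker points

In the rest of Section 4 we take

$$\varepsilon_w=\nu_w=\min\{1,\sqrt w\},$$

and consider a run that satisfies (C) and in which restoration never fails. Theorems 1–3 therefore apply in two ways. For the randomized version they hold with $\partial^C$, almost surely on the event that restoration never fails. For the deterministic version they hold with $\partial^M$, on every run in which restoration never fails.

**Theorem 1** *There is a sequence of failed trials whose widths tend to zero. Along any such sequence, every accumulation point of the corresponding iterates $x^k$ satisfies (2) with $\|\lambda\|\le\Lambda$. In particular, $\{x^k\}$ has a KKT accumulation point.*

*Proof.* Each trial is finite, so the run contains infinitely many trials. By Lemma 8, there are failed trials of arbitrarily small width.

Take failed trials with widths $w_j\to0$, in iterations $k_j$, with radii $r_j$ and outputs $(y_j,\lambda_j)$. Pass to a subsequence along which $x^{k_j}$ tends to a given accumulation point $\bar x$, and $\lambda_j\to\lambda$ with $\|\lambda\|\le\Lambda$.

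Since $h(x^{k_j})\le w_j$, the point $\bar x$ is feasible. For large $j$, Lemmas 6 and 7 give

$$\|y_j-x^{k_j}\|\le K_1\sqrt{w_j},\qquad r_j\le w_j,\qquad\sigma_{r_j}(\ell_{\lambda_j},y_j)\le K_2\sqrt{w_j}.$$

Lemma 1 yields $0\in\partial\ell_\lambda(\bar x)$. Finally, either $k_j\to\infty$ or the loop in Step 3 is infinite at $\bar x$. In both cases $\bar x$ is an accumulation point of $\{x^k\}$. □

*Remark 1* For continuously differentiable data, Theorem 1 gives a classical KKT point without LICQ and without Lipschitz gradients. Since no rank condition is imposed, an inequality $g(x)\le0$ may also be entered as $\max\{g(x),0\}=0$. Its multiplier in the proof above is nonnegative, because $\lambda(y)=2\mu c(y)$.

The last step of the next proof is a crossing argument of the kind used by Kiwiel [23] for gradient sampling.

**Theorem 2** *Suppose that all but finitely many iterations are basic. Then $h(x^k)\to0$, the values $f(x^k)$ converge, and every accumulation point of $\{x^k\}$ satisfies (2) with $\|\lambda\|\le\Lambda$.*

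*Proof.* If the loop in Step 3 is infinite, Theorem 1 applies. Otherwise, by Theorem 1 and Lemma 3(a), failures occur in infinitely many iterations and the widths tend to zero. Thus $h(x^k)\to0$. The values $f(x^k)$ are bounded, and their increases are summable by Lemma 3(d), so they converge.

Suppose that an accumulation point $\bar x$ has $0\notin\partial\ell_\lambda(\bar x)$ for all $\|\lambda\|\le\Lambda$. By Lemma 1 and compactness, there is $\rho>0$ such that

$$\sigma_{3\rho}(\ell_\lambda,\bar x)\ge\rho\quad\text{for all }\|\lambda\|\le\Lambda.$$

Let $k$ be large, with $x^k\in B(\bar x,2\rho)$, and consider the first trial of iteration $k$. By Lemma 6, its search balls lie in $B(\bar x,3\rho)$. Hence $\sigma_r(\ell_{\lambda(y)},y)\ge\rho$ at every center.

For large $k$ the searches are accurate and $K_2\varepsilon_w\le\rho/2$. By (11), the trial succeeds. By (10), each search lowers $\Phi$ by at least $\rho r/4$, so (9) allows at most $1+4Kw/(\rho r)$ searches. With $M=\beta+1+2K/\rho$, it follows that

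$$\|x^{k+1}-x^k\|\le Mw\le M\big(f(x^k)-f(x^{k+1})\big). \tag{12}$$

Since failures occur infinitely often, the iterates leave $B(\bar x,2\rho)$ infinitely often. They also enter $B(\bar x,\rho)$ infinitely often. By (12), each sufficiently late passage from the smaller ball to the first iterate outside the larger one lowers $f$ by at least $\rho/M$. This contradicts the convergence of $f(x^k)$. □

### 4.2 Convergence of the whole sequence

We now add one hypothesis.

**(H3)** The graphs of $f$ and $c$ are subanalytic.

This covers semialgebraic functions, and functions obtained from real analytic ones by finitely many compositions, maxima and minima.

We call globally subanalytic sets and maps *definable*. Bounded subanalytic sets are definable. We use the following standard results; see [13] for (i)–(iii) and [10, Theorem 5.8] for (iv).

(i) Sets described by first-order formulas in definable sets are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.

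(ii) A definable family of nonempty sets has a definable selection.

(iii) For small $t>0$, a bounded definable curve is given by a convergent power series in $t^{1/d}$, for some integer $d\ge1$.

(iv) If $\varphi$ is definable and locally Lipschitz and $x(\cdot)$ is locally absolutely continuous, then for almost every $t$ we have $(\varphi\circ x)'(t)=v^Tx'(t)$ for all $v\in\partial^C\varphi(x(t))$.

The nonsmooth Łojasiewicz inequality [5] concerns subgradients of one function at one point. We need an inequality that allows convex combinations over a ball and infeasible points, and that is uniform in the multiplier. The proof extends the curve argument of Kurdyka [27]. Growth conditions on Goldstein's measure for unconstrained problems are studied in [24].

**Lemma 9** *Assume (H2) and (H3). Let $B$ be a closed ball and $f^*\in\mathbb R$. There are $a,t_0,C>0$ and $\theta\in[1/2,1)$ with the following property. If $y\in B$, $t=|f(y)-f^*|\in(0,t_0)$, $h(y)\le at$ and $\|\lambda\|\le\Lambda$, then*

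$$t^\theta\le C\,\sigma^C_{at}(\ell_\lambda,y). \tag{13}$$

*Proof.* Compose $f$ and $c$ with the projection onto $B+B(0,2)$. This does not affect the claim when $at\le1$. It makes both maps definable and globally Lipschitz, say with constant $L'>0$. Put

$$\mathcal D(x,\lambda)=\partial^Cf(x)+\sum_{j=1}^m\lambda_j\partial^Cc_j(x)\supset\partial^C\ell_\lambda(x).$$

This map has a closed definable graph. For $\|\lambda\|\le\Lambda$, its values are bounded by $V=L'(1+\sqrt m\Lambda)$. Choose $a>0$ with

$$2a\big(L'+\Lambda(1+L')+V\big)\le\tfrac12. \tag{14}$$

Fix a sign $s\in\{-1,1\}$. For $t>0$, let $S_t$ be the set of tuples $(y,\lambda,(y_i,v_i,\pi_i)_{i=0}^n)$ such that

$$y\in B,\quad f(y)=f^*+st,\quad h(y)\le at,\quad\|\lambda\|\le\Lambda,$$
$$\|y_i-y\|\le at,\quad v_i\in\mathcal D(y_i,\lambda),\quad\pi_i\ge0,\quad\textstyle\sum_i\pi_i=1.$$

These sets are compact and form a definable family. By (i), either $S_t$ is empty for all small $t$, and there is nothing to prove for this sign, or it is nonempty for all small $t$.

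In the second case, let $\psi(t)$ be the minimum of $\|\sum_i\pi_iv_i\|$ over $S_t$. By Carathéodory's theorem, $\psi(t)\le\sigma^C_{at}(\ell_\lambda,y)$ for every pair $(y,\lambda)$ satisfying the first line of conditions. By (ii), we can select a minimizing tuple as a bounded definable function of $t$.

By (iii), if a definable curve satisfies $\|u(t)\|\le bt$ with $b>0$, then $u'(t)$ and $u(t)/t$ have the same limit at $0$. Hence $\|u'(t)\|\le2b$ for small $t$. We apply this to $y_i-y$, to $f(y_i)-f(y)$ and to $c(y_i)$. For small $t$ we obtain

$$\|y_i'-y'\|\le2a,\qquad|(f\circ y_i)'-s|\le2L'a,\qquad\|(c\circ y_i)'\|\le2(1+L')a.$$

Now apply (iv) to $f$ and to each $c_j$. For almost every small $t$,

$$v_i^Ty_i'=(f\circ y_i)'+\lambda^T(c\circ y_i)'.$$

Together with (14), these relations give $|v_i^Ty'-s|\le1/2$ for every $i$. Averaging with the weights $\pi_i$ yields

$$\psi(t)\,\|y'(t)\|\ge\tfrac12.$$

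The exceptional values of $t$ form a definable null set, which is finite by (i). So the inequality holds for all small $t$.

Since $y(t)$ is bounded, (iii) gives $\|y'(t)\|=O(t^{-\theta})$ for some $\theta<1$. This proves (13) for the sign $s$. Increasing $\theta$ preserves the inequality for $t<1$, so we can choose common constants for both signs, with $\theta\ge1/2$. □

The rates in the next theorem have the classical Łojasiewicz form [1].

**Theorem 3** *Assume (H3), and suppose that all but finitely many iterations are basic. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a KKT point $x^*$. Let $\theta$ be given by Lemma 9 for $f^*=f(x^*)$ and a ball containing all points used in the trials. The convergence is R-linear if $\theta=1/2$. If $\theta>1/2$, then*

$$\|x^k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

*The constants may depend on the run.*

*Proof.* We may assume that every loop in Step 3 is finite, since otherwise the sequence is eventually constant and Theorem 1 applies. Let $f^*=\lim f(x^k)$, which exists by Theorem 2. Consider the run from a point after which all iterations are basic, all searches are accurate and all widths are at most $1$.

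Number the subsequent failed trials $j=1,2,\dots$. Let the $j$-th occur in iteration $k_j$, with width $w_j$, radius $r_j$ and output $(y_j,\lambda_j)$. By Lemma 3(a), $w_{j+1}\le qw_j$. Put $b=1/(2\theta)\in(1/2,1]$.

By (9), $|f(y_j)-f(x^{k_j})|\le Kw_j$, so $t_j=|f(y_j)-f^*|$ tends to zero. If $at_j<w_j$, then $t_j=O(w_j)$. Otherwise $h(y_j)\le at_j$ and $r_j\le at_j$. For large $j$, Lemma 9, Fact 1 and (11) then give

$$t_j^\theta\le C\sigma^C_{at_j}(\ell_{\lambda_j},y_j)\le C\sigma_{r_j}(\ell_{\lambda_j},y_j)\le CK_2\sqrt{w_j}.$$

In both cases,

$$|f(x^{k_j})-f^*|=O(w_j^b). \tag{15}$$

Consider the $n_j=k_{j+1}-k_j$ iterations with $k_j\le k<k_{j+1}$. All are successful except possibly the first, which raises $f$ by at most $Nw_j$. By Lemma 3(b), each successful one lowers $f$ by at least $\gamma w_j$. So (15) implies

$$n_j=O(w_j^{b-1}). \tag{16}$$

By Lemma 6, each of these iterations has $\|x^{k+1}-x^k\|\le K_1\sqrt{w_j}$. Their total length is therefore $O(w_j^{b-1/2})$. Since $b>1/2$ and $w_{j+1}\le qw_j$, the sequence has finite length. Its limit $x^*$ is a KKT point by Theorem 1, and

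$$\|x^k-x^*\|=O(w_j^{b-1/2})\quad\text{for }k\ge k_j. \tag{17}$$

Let $k_j\le k<k_{j+1}$. If $b=1$, summing (16) gives $k=O(j)$, and (17) gives R-linear convergence. If $b<1$, it gives $k=O(w_j^{b-1})$, that is, $w_j=O(k^{-1/(1-b)})$. Substituting in (17) gives the exponent $(b-1/2)/(1-b)=(1-\theta)/(2\theta-1)$. □

## 5 Evaluation Complexity

Iterations become more expensive as the width decreases, so we also count evaluations. Hypothesis (H3) is not needed here.

**Theorem 4** *Assume (H1) and (H2). Let $0<\eta\le\varepsilon\le1$ and $0<\delta\le1$. Run the randomized version with*

$$\varepsilon_w=\min\{1,\max\{\varepsilon,w\}\},\qquad\nu_w=\min\{\varepsilon,\delta/\eta\},$$

*and stop at the first failed trial of width at most $\eta$. Put $\mathcal L=1+\log\frac1{\delta\eta p}$. If all iterations are basic, the trials use*

$$O\left(\frac{n\,\mathcal L}{\varepsilon^3\min\{\delta,\varepsilon\eta\}}\right) \tag{18}$$

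*evaluations, and there are $O(1/\eta)$ restoration phases. For arbitrary choices in Step 3.4, both bounds are multiplied by $\mathcal L^2$. With probability at least $1-p$, either restoration fails or the final output satisfies*

$$\|c(y)\|\le\eta,\qquad\|\lambda\|\le\Lambda,\qquad\sigma^C_\delta(\ell_\lambda,y)\le K_2\varepsilon. \tag{19}$$

*The constants depend only on $\alpha$, $N$, $L$, $R$ and $w_{\max}$.*

*Proof.* The parameters satisfy (8). Lemma 8 bounds the number of trials, and hence the number of restoration phases. By Lemma 6, each trial performs $O(1/(\varepsilon\nu_w))$ searches.

In the basic case, the total number of searches is thus $S=O\big(1/(\varepsilon\min\{\delta,\varepsilon\eta\})\big)$. In general, it is larger by a factor $O(\mathcal L^2)$. Each search has at most $\lceil\log_2(2S^2/p)\rceil=O(\mathcal L)$ rounds, and each round costs $O(n/\varepsilon^2)$ evaluations. This proves the bounds.

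With probability at least $1-p$, all searches are accurate. If restoration does not fail, the final trial has $w\le\eta\le\varepsilon$, so $\varepsilon_w=\varepsilon$ and $r\le\delta$. Then (19) follows from (11) and Fact 1. □

*Remark 2* When $\delta\le\varepsilon\eta$, the bound (18) becomes $O(n\delta^{-1}\varepsilon^{-3}\mathcal L)$. Up to the logarithm, this is the order obtained in [26] without constraints. Under Proposition 1, with $\varepsilon_R$ fixed, restoration adds only $O(n/\eta)$ expected evaluations.

*Remark 3* The exponential cost of the deterministic version reflects a general obstruction. Even without constraints, deterministic methods need exponentially many queries in $n$, in the worst case, to make Goldstein's measure small [11,25]. Dense sampling is also known to give strong asymptotic conclusions in direct search [2]. The randomized version obtains Theorems 1–3 with trials of polynomial cost.

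## 6 Conclusions

With a new optimization phase, the filter framework of [14] extends to locally Lipschitz objectives and equality constraints. If the iterates are bounded and restoration does not fail, the restoration bound itself controls the multipliers, and no further constraint qualification is needed for a KKT accumulation point. When the iterations are eventually basic, all accumulation points are KKT points. For subanalytic data, the whole sequence then converges.

We do not claim that (18) is optimal. In particular, we do not know whether the term $\varepsilon^{-4}\eta^{-1}$, which dominates when $\delta>\varepsilon\eta$, is necessary. The results are theoretical, and the numerical behavior of the method remains to be studied.

## References

1. Attouch H., Bolte J., *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Mathematical Programming, 116, 5-16 (2009).
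2. Audet C., Bouchet P.-Y., Bourdin L., *Convergence towards a local minimum by direct search methods with a covering step*, Optimization Letters, 19 (2025).
3. Audet C., Brilli A., Diouane Y., Le Digabel S., Silva E.J., Tribes C., *A penalty-interior point method combined with MADS for equality and inequality constrained optimization*, arXiv:2601.20811 (2026).
4. Audet C., Dennis J.E., *A pattern search filter method for nonlinear programming without derivatives*, SIAM Journal on Optimization, 14, 980-1010 (2004).
5. Bolte J., Daniilidis A., Lewis A., Shiota M., *Clarke subgradients of stratifiable functions*, SIAM Journal on Optimization, 18, 556-572 (2007).
6. Bueno L.F., Friedlander A., Martínez J.M., Sobral F.N.C., *Inexact restoration method for derivative-free optimization with smooth constraints*, SIAM Journal on Optimization, 23, 1189-1213 (2013).
7. Bueno L.F., Martínez J.M., *On the complexity of an inexact restoration method for constrained optimization*, SIAM Journal on Optimization, 30, 80-101 (2020).
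8. Clarke F.H., *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).
9. Cutkosky A., Mehta H., Orabona F., *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, ICML, PMLR 202, 6643-6670 (2023).
10. Davis D., Drusvyatskiy D., Kakade S., Lee J.D., *Stochastic subgradient method converges on tame functions*, Foundations of Computational Mathematics, 20, 119-154 (2020).
11. Ding Y., Yuan Y., *Exponential deterministic query complexity of Goldstein stationarity*, arXiv:2609.38082 (2026).
12. Dreisigmeyer D.W., *Direct search methods over Lipschitz manifolds*, Optimization Online (2007).
13. van den Dries L., Miller C., *Geometric categories and o-minimal structures*, Duke Mathematical Journal, 84, 497-540 (1996).
14. Echebest N., Schuverdt M.L., Vignau R.P., *An inexact restoration derivative-free filter method for nonlinear programming*, Computational and Applied Mathematics, 36, 693-718 (2017).
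15. Fasano G., Liuzzi G., Lucidi S., Rinaldi F., *A linesearch-based derivative-free approach for nonsmooth constrained optimization*, SIAM Journal on Optimization, 24, 959-992 (2014).
16. Ferreira P.S., Karas E.W., Sachine M., Sobral F.N.C., *Global convergence of a derivative-free inexact restoration filter algorithm for nonlinear programming*, Optimization, 66, 271-292 (2017).
17. Fletcher R., Leyffer S., *Nonlinear programming without a penalty function*, Mathematical Programming, 91, 239-269 (2002).
18. Goldstein A.A., *Optimization of Lipschitz continuous functions*, Mathematical Programming, 13, 14-22 (1977).
19. Gonzaga C.C., Karas E.W., Vanti M., *A globally convergent filter method for nonlinear programming*, SIAM Journal on Optimization, 14, 646-669 (2004).
20. Gould N.I.M., Toint Ph.L., *Nonlinear programming without a penalty function or a filter*, Mathematical Programming, 122, 155-196 (2010).
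21. Grimmer B., Jia Z., *Goldstein stationarity in Lipschitz constrained optimization*, arXiv:2310.03690 (2023).
22. Karas E.W., Oening A.P., Ribeiro A.A., *Global convergence of slanting filter methods for nonlinear programming*, Applied Mathematics and Computation, 200, 486-500 (2008).
23. Kiwiel K.C., *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM Journal on Optimization, 18, 379-388 (2007).
24. Kong S., Lewis A.S., *Lipschitz minimization and the Goldstein modulus*, arXiv preprint (2024).
25. Kornowski G., *The exponential price of determinism in nonsmooth nonconvex optimization*, arXiv:2609.23837 (2026).
26. Kornowski G., Shamir O., *An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization*, Journal of Machine Learning Research, 25 (2024).
27. Kurdyka K., *On gradients of functions definable in o-minimal structures*, Annales de l'Institut Fourier, 48, 769-783 (1998).
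28. Martínez J.M., Pilotta E.A., *Inexact restoration algorithm for constrained optimization*, Journal of Optimization Theory and Applications, 104, 135-163 (2000).
29. Rockafellar R.T., Wets R.J.-B., *Variational Analysis*, Springer, Berlin (1998).
30. Shamir O., *An optimal algorithm for bandit and zero-order convex optimization with two-point feedback*, Journal of Machine Learning Research, 18 (2017).
31. Xiao N., Ding K., Hu X., Toh K.-C., *Developing Lagrangian-based methods for nonsmooth nonconvex optimization*, arXiv:2404.09438 (2024).
32. Zhang J., Lin H., Jegelka S., Sra S., Jadbabaie A., *Complexity of finding stationary points of nonconvex nonsmooth functions*, ICML, PMLR 119, 11173-11182 (2020).
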